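# Statistical Limits for Sparse Deep Learning with $k$-Wise Independent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The guarantees for connection- and node-sparse networks assume independent noise. We determine how far this assumption can be relaxed. Suppose that any $k$ of the $n$ noise variables are independent. The lasso keeps its rate $1/\sqrt n$ once $k$ is logarithmic in the dimension. We show that the sparse ReLU estimators instead have the worst-case rate $1/\sqrt k$, however they are tuned, and that the best possible estimator has the rate $1/k+1/\sqrt n$. Both rates are sharp up to logarithms. For pairwise independent noise and a fixed number $s$ of covariates on a grid, the minimax rate is exactly $n^{-3/(s+3)}$: the curse of dimensionality returns, and a linear smoother is optimal.

**Index Terms:** Sparsity, Effective Noise, Limited Independence, Minimax Lower Bounds

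## I. Introduction

Sparse networks come with guarantees that resemble those of the lasso. Building on Taheri, Xie, and Lederer (2021), Lederer (2022) shows that least squares with connection- or node-sparse regularization has a prediction error of order $1/\sqrt n$, up to logarithms. The argument has two steps. An oracle inequality bounds the error by a quantity called the effective noise, and an empirical-process argument bounds the effective noise for independent subgaussian errors. The first step holds for arbitrary noise, and that paper proposes to cover other noise distributions by exchanging the second step.

Three lines of research bear on how far these results can go. The first shows that the rate $1/\sqrt n$ cannot be improved for independent Gaussian noise (Klusowski and Barron, 2017; Golestaneh, Taheri, and Lederer, 2024). The second studies networks under heavy tails (Fan, Gu, and Zhou, 2022) or mixing conditions (Deb and Mukherjee, 2024; Halgryn et al., 2026). The third shows that networks outperform all linear estimators, again for independent noise (Hayakawa and Suzuki, 2020; Parhi and Nowak, 2023). To our knowledge, it has not been determined how much independence the guarantees require.

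We answer this question on the scale of $k$-wise independence, which runs from a Gauss–Markov-type assumption ($k=2$) to full independence ($k=n$). Up to logarithms, we find the worst-case rates

$$\frac1{\sqrt k}\qquad\text{and}\qquad\frac1k+\frac1{\sqrt n}$$

for the optimally tuned sparse estimators and for the best estimator, respectively. The sparse estimators thus behave as if there were only $k$ samples, and their guarantees need almost full independence. One hidden ReLU node is enough to cause this, and the lower bounds hold even when any $k$ noise variables are exactly i.i.d. standard normal.

*Outline of the paper.* Section II describes the framework and three settings where limited independence is harmless. Section III states the lower bounds and the matching upper bounds. Section IV draws a consequence for fully independent noise. Section V discusses the scope of the results. The proofs are in the Appendix.

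## II. Sparse Deep Learning with $k$-Wise Independent Noise

We observe

$$y_i=g_*[x_i]+u_i\qquad\text{for } i\in\{1,\dots,n\}$$

with fixed inputs $x_i\in[-1,1]^d$ and real outputs. The networks are

$$g_\Theta[x]:=\Theta^l\sigma\bigl[\Theta^{l-1}\cdots\sigma[\Theta^0x]\bigr],$$

where $\sigma[t]:=\max\{t,0\}$ acts coordinatewise, $l\ge1$, and the hidden layers have widths $p^1,\dots,p^l\ge1$.

Let $\mathcal M_1$ contain all parameters whose inner matrices $\Theta^0,\dots,\Theta^{l-1}$ have entrywise $\ell_1$-norm at most one. Define $\mathcal M_{2,1}\supset\mathcal M_1$ in the same way with the sum of the columns' Euclidean norms. For a single output, the connection- and node-sparse estimators of Lederer (2022) are

$$\widehat\Theta_r\in\operatorname*{arg\,min}_{\Theta\in\mathcal M}\Bigl\{\sum_{i=1}^n\bigl(y_i-g_\Theta[x_i]\bigr)^2+r\|\Theta^l\|_1\Bigr\}\tag{1}$$

with $\mathcal M=\mathcal M_1$ and $\mathcal M=\mathcal M_{2,1}$, respectively. All of our results hold for both choices.

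We identify functions with their vectors of values at the inputs and write

$$\mathcal G_B:=\{g_\Theta:\Theta\in\mathcal M,\ \|\Theta^l\|_1\le B\},\qquad \operatorname{err}[g]:=\frac{\|g-g_*\|_2^2}n,\qquad r^*:=2\sup_{g\in\mathcal G_1}|\langle u,g\rangle|.$$

The quantity $r^*$ is the *effective noise*. By Lederer (2022, Corollary 1), for every noise vector,

$$\operatorname{err}[g_{\widehat\Theta_r}]\le\frac{2rB}n\qquad\text{if } g_*\in\mathcal G_B\text{ and } r\ge r^*.\tag{2}$$

For $k\in\{2,\dots,n\}$, let $\mathcal U_k$ be the set of noise distributions under which any $k$ of the $u_i$ are independent and $Ee^{tu_i}\le e^{t^2/2}$ for all $i$ and $t$. Such variables are centered and have variance at most one. We call the noise *$k$-wise Gaussian* if, in addition, each $u_i$ is standard normal.

Throughout, $L:=l+2+\log d$. The letters $c,C$ denote positive numerical constants that may change from line to line, and $n$ exceeds a numerical constant.

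In three neighboring settings, little independence is needed.

**Proposition 1 (Benign Settings).** *Let the noise be in $\mathcal U_k$, and set $q:=2\lceil\log 2d\rceil$.*

1. *For the lasso ($l=0$), $Er^*\le C\sqrt{n\log 2d}$ if $k\ge q$.*
2. *For $l=1$ and $\tanh$ in place of $\sigma$, the same bound holds if $k\ge2q\log n$.*
3. *For ReLU networks whose inputs are i.i.d. and independent of the entire noise vector, $Er^*\le C\sqrt{nL}$ already for $k=2$.*

These facts follow from standard arguments. They leave open the main example in Lederer (2022, Proposition 2): ReLU activation with fixed inputs.

Two of our lower bounds hold for typical inputs in the following sense. Let $x_i=(1,z_i)$, where $z_1,\dots,z_n$ are the rows of $Z\in\{\pm1\}^{n\times s}$ and $s=d-1$. We call the inputs *$k$-generic* if

$$\|Z^\top\xi\|_2^2\ge\frac s2\|\xi\|_2^2\ \text{ for all $k$-sparse }\xi\in\mathbb R^n\qquad\text{and}\qquad\|Z\|_{\rm op}\le C_0(\sqrt n+\sqrt s).\tag{3}$$

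For a suitable numerical constant $C_0$ and $s\ge C_0k\log[en/k]$, all but a fraction $4e^{-cs}$ of the sign matrices satisfy (3) (Foucart and Rauhut, 2013, Theorem 9.2; Vershynin, 2018, Theorem 4.4.5). In particular, $k$-generic inputs exist with $d\le Ck\log n$.

## III. Statistical Prediction Limits

We begin with the effective noise.

**Theorem 1 (Effective Noise).** *For all inputs and all noise distributions in $\mathcal U_k$,*

$$Er^*\le16\,n\sqrt{L/k}.$$

*Conversely, for all $k$-generic inputs, there is $k$-wise Gaussian noise such that, for every depth and all widths,*

$$P\Bigl\{r^*\ge\frac{c\,n}{\sqrt d\,\log n}\Bigr\}\ge1-\frac Cn.$$

For $d\le Ck\log n$, the lower bound is at least $cn/\sqrt{k(\log n)^3}$. Lederer (2022, Proposition 2) gives the order $\sqrt{n(\log n)^3}$ for independent noise and fixed depth and widths. That bound therefore fails for $k$-wise Gaussian noise whenever $k=o(n/(\log n)^6)$.

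A large effective noise could be a weakness of inequality (2) only. The next result shows that the estimators themselves fail.

**Theorem 2 (Every Tuning Parameter).** *Let $B\ge1$, and let $g_*[x]=B\sigma[e_1^\top x]$, where $e_1$ is the first unit vector. For every $k\in\{2,\dots,n\}$, there are inputs of dimension $d\le Ck\log n$ and $k$-wise Gaussian noise such that, with probability at least $1-C/n$,*

$$\operatorname{err}[g_{\widehat\Theta_r}]\ge c\min\Bigl\{\frac B{\sqrt{k(\log n)^3}},\ \frac1{(\log n)^4}\Bigr\}$$

*simultaneously for all $r\ge0$, all depths and widths, and all solutions of (1).*

The result covers cross-validation and every other data-driven choice of $r$. In the other direction, (2) and Theorem 1 bound the expected error at $r=r^*$ by $32B\sqrt{L/k}$. Hence, $B/\sqrt k$ is the exact order, up to logarithms, for fixed depth and $1\le B\le\sqrt k$. At the endpoint $k=n$, analogous examples are known for linear regression (Dalalyan, Hebiri, and Lederer, 2017; Zhang, Wainwright, and Jordan, 2017).

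In our example, the target is linear on the inputs. For $B=1$ and $k=\lceil\log n\rceil$, the plain lasso thus has error about $1/\sqrt n$ on the same data on which every solution of (1) has error at least $c/(\log n)^4$.

We now ask what other estimators can achieve.

**Theorem 3 (Minimax Rate).** *Let $B\ge1$.*

1. *For all inputs, there is an estimator $\widehat g$, not depending on $k$, such that for all $k$, all $g_*\in\mathcal G_B$, and all noise distributions in $\mathcal U_k$,*
$$E\operatorname{err}[\widehat g]\le C\Bigl(\frac{B^2L}k+B\sqrt{\frac Ln}\Bigr).$$
2. *If the inputs are $k$-generic and $p^1\ge9\log n$, there is a $k$-wise Gaussian noise distribution such that every estimator, even one that knows this distribution, satisfies*
$$\sup_{g_*\in\mathcal G_B}P\Bigl\{\operatorname{err}[\widehat g]\ge c\min\Bigl\{\frac{B^2}{d(\log n)^5},\frac1{\log n}\Bigr\}\Bigr\}\ge\frac12-\frac Cn.$$
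3. *If $B\le\sqrt n$, there are inputs with $d\le n+1$ such that, for i.i.d. standard normal noise, every estimator satisfies $\sup_{g_*\in\mathcal G_B}E\operatorname{err}[\widehat g]\ge cB/\sqrt n$.*

The third part is standard and included for completeness. For fixed depth, $p^1\ge 9\log n$, and $1\le B\le\sqrt k$, the minimax rate over inputs of dimension at most polynomial in $n$ is thus

$$\frac{B^2}k+\frac B{\sqrt n}$$

up to logarithms. For example, at $B=1$ and $k\approx\sqrt n$, the rate $n^{-1/2}$ is attainable, but the estimators (1) reach only $n^{-1/4}$. The gap is reminiscent of the suboptimality of least squares over very large classes (Birgé and Massart, 1993). Here it arises for a class over which least squares is rate-optimal when the noise is independent.

So far, the dimension has grown with $n$. For pairwise independence, we can also treat fixed dimensions, without any logarithmic gap.

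**Theorem 4 (Curse of Dimensionality).** *Let $s\ge1$, $n=N^s$, and $p^1\ge s+4$. Let the inputs be the points $(1,z)$ with $z\in\{1/N,2/N,\dots,1\}^s$. Then*

$$c_s\,n^{-\frac3{s+3}}\le\inf_{\widehat g}\ \sup_{g_*\in\mathcal G_1}\ \sup_{\mathcal U_2}\ E\operatorname{err}[\widehat g]\le C_s\,l^2\,n^{-\frac3{s+3}}$$

*with constants that depend only on $s$. A linear estimator attains the upper bound.*

With four or more covariates, no estimator reaches $1/\sqrt n$. Parhi and Nowak (2023) found the same exponent as a lower bound for *linear* estimators of shallow networks under independent noise, where network estimators are faster. Theorem 4 shows that under pairwise independence, this exponent binds *all* estimators, at every depth.

## IV. Outlook: Estimators of Low Order

The exact Gaussian marginals in Theorem 3 have a consequence for the original model with independent noise. We say that an estimator has *order $\kappa$* if

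$$\widehat g=\sum_{|I|\le\kappa}h_I\bigl[(y_i)_{i\in I}\bigr],$$

where the $\mathbb R^n$-valued summands are square-integrable under every target and may depend arbitrarily on all inputs. Linear smoothers have order one. Polynomials of degree $\kappa$ in the outputs (compare Schramm and Wein, 2022) have order $\kappa$, and so do averages of networks trained on subsamples of size $\kappa$.

**Corollary 1 (Independent Noise).** *Let the noise be i.i.d. standard normal, $2\kappa\le n$, $B\ge 1$, and $p^1\ge9\log n$. On $2\kappa$-generic inputs with $d\le C\kappa\log n$, every estimator of order $\kappa$ satisfies*

$$\sup_{g_*\in\mathcal G_B}E\operatorname{err}[\widehat g]\ge c\min\Bigl\{\frac{B^2}{\kappa(\log n)^6},\frac1{\log n}\Bigr\}.$$

The known advantage of networks over linear estimators therefore extends to all orders up to about $\sqrt n$. On the same inputs, linear targets are estimated with expected error at most $d/n$ by ordinary least squares, which has order one. We do not know whether order about $\sqrt n$ suffices for networks.

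## V. Discussion

Table I summarizes the rates.

| Method | Worst-case error | Independence for the rate $1/\sqrt n$ |
|---|---|---|
| Lasso, linear targets | $1/\sqrt n$ if $k\gtrsim\log d$ | $k\approx\log d$ suffices |
| Estimators (1), best tuning | $1/\sqrt k$ | $k\approx n$ is necessary and sufficient |
| Best estimator of a sparse network | $1/k+1/\sqrt n$ | $k\approx\sqrt n$ is necessary and sufficient |

*Table I: Rates for $B=1$ and fixed depth, up to logarithms.*

Under independent noise, the three rows share one rate. The analogy between sparse networks and the lasso thus rests on a property of the noise that cannot be seen in the joint distribution of any small subsample.

Our results have three limitations. First, the unfavorable noise is built for the given inputs. By Proposition 1, this is unavoidable, and drawing the inputs i.i.d. and independently of the noise is a remedy. Second, Theorems 1–3 are sharp only up to logarithms and the factor $L$, and Theorem 2 uses a specially constructed design. Third, the exact fixed-dimensional exponent for $k>2$ remains open.

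## Appendix

We first collect four tools and prove two auxiliary results. The proofs of the main statements follow.

### A. Tools

**Rows.** For $\Theta\in\mathcal M_{2,1}$, every row of every inner matrix has $\ell_1$-norm at most one. Each inner layer is therefore $1$-Lipschitz for the sup-norm.

**Representation.** Suppose that $g=\sum_{j=1}^ma_j\sigma[w_j^\top x]$ with $m\le p^1$ does not change sign on the inputs. Then

$$g\in\mathcal G_B\qquad\text{for } B=\|a\|_1\sum_j\|w_j\|_1.\tag{4}$$

To see this, give the first layer the rows $w_j/\sum_{j'}\|w_{j'}\|_1$. This settles $l=1$. For $l\ge2$, give the second layer the single nonzero row $\pm a^\top/\|a\|_1$, with the sign that makes its values nonnegative. Pass these values on with unit weights, and use the outer weight $\pm B$.

**Rademacher bound.** Golowich, Rakhlin, and Shamir (2018, Theorem 2) treat networks whose rows have $\ell_1$-norm at most one. For all $v_i\in\mathbb R^d$ and independent random signs $\varepsilon_i$, their result gives

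$$E\sup_{g\in\mathcal G_1}\sum_i\varepsilon_ig[v_i]\le2\sqrt L\,\Bigl(\sum_i\|v_i\|_\infty^2\Bigr)^{1/2}.\tag{5}$$

**Moments.** For noise in $\mathcal U_k$ and even $q\le k$, the $q$th moment of $\langle u,a\rangle$ is the same as for independent variables with the same marginals. It is therefore at most $(C\sqrt q\|a\|_2)^q$. For every finite set $\mathcal A\subset\mathbb R^n$, this yields

$$\Bigl(E\max_{a\in\mathcal A}|\langle u,a\rangle|^q\Bigr)^{1/q}\le C\sqrt q\,|\mathcal A|^{1/q}\max_{a\in\mathcal A}\|a\|_2.\tag{6}$$

### B. Hidden Phases

The first auxiliary result hides a linear function of small $\ell_1$-norm in exactly $k$-wise independent variables. It combines the Fourier decay of Gaussians modulo one (Micciancio and Regev, 2007) with the correction of small Fourier coefficients by mixing (Alon, Goldreich, and Mansour, 2003).

**Lemma 1 (Hidden Phases).** *Let the inputs be $k$-generic, and set $\tau:=\sqrt{\log n}$. There is a random pair $(w,\theta)\in\mathbb R^s\times(\mathbb R/\mathbb Z)^n$ such that any $k$ of the $\theta_i$ are independent and uniform and, with probability at least $1-C/n$,*

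$$\theta=Zw\bmod1,\qquad\|w\|_1\le3\tau\sqrt s,\qquad\|Zw\|_\infty\le2\tau^2,\qquad\|Zw\|_2^2\le Cn\tau^2.\tag{7}$$

*Proof.* Draw $w\sim\mathcal N(0,\tau^2I_s/s)$, and let $\mu$ be the distribution of $Zw\bmod1$. Let $\Xi$ be the set of nonzero $k$-sparse vectors in $\mathbb Z^n$. By (3), the Fourier coefficients of $\mu$ satisfy

$$0<\widehat\mu[\xi]=\exp\bigl[-2\pi^2\tau^2\|Z^\top\xi\|_2^2/s\bigr]\le n^{-9\|\xi\|_2^2}\qquad\text{for }\xi\in\Xi.$$

Consequently,

$$\eta:=\sum_{\xi\in\Xi}\widehat\mu[\xi]\le(1+3n^{-9})^n-1\le\frac1n.$$

The function

$$h[\theta]:=\sum_{\xi\in\Xi}\widehat\mu[\xi]\bigl(1-\cos[2\pi\xi^\top\theta]\bigr)$$

is nonnegative and has integral $\eta$. Its Fourier coefficient at $\xi\in\Xi$ is $-\widehat\mu[\xi]$.

Toss an independent coin. With probability $1/(1+\eta)$, set $\theta:=Zw\bmod1$; otherwise, draw $\theta$ from the density $h/\eta$. The distribution of $\theta$ is $(\mu+h\,d\theta)/(1+\eta)$, whose Fourier coefficients vanish on $\Xi$. All of its $k$-dimensional marginals are therefore uniform.

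It remains to check the three norm bounds. Since $k\ge2$, the rows of $Z$ are distinct, so that $s\ge\log n$. By Gaussian concentration, each of

$$\|w\|_2\le\frac\tau{\sqrt s}\bigl(\sqrt s+\sqrt{2\log n}\bigr)\le3\tau,\qquad\|Zw\|_2\le\tau\sqrt n+\frac\tau{\sqrt s}\|Z\|_{\rm op}\sqrt{2\log n}\le C\tau\sqrt n$$

fails with probability at most $1/n$. Moreover, $\|w\|_1\le\sqrt s\|w\|_2$. Each coordinate of $Zw$ is $\mathcal N(0,\tau^2)$ and exceeds $2\tau^2$ in absolute value with probability at most $2/n^2$. A union bound concludes the proof. ∎

We read the phases through the triangle wave $T[t]:=2\operatorname{dist}[t,\mathbb Z]$. Periodic ridge functions of this kind are familiar hard instances in computational learning theory (Song, Zadik, and Bruna, 2021). Each $T[\theta_i]$ is uniform on $[0,1]$. For integers $R\ge1$, the truncated wave is continuous and piecewise linear, and

$$T_R[t]:=T[t]\,\mathbb 1\{|t|\le R\}=\sum_{j=-2R}^{2R}a_j\,\sigma[t-j/2]\qquad\text{with }|a_j|\le4.\tag{8}$$

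### C. Gaussian Splitting

The second auxiliary result shows that a normal variable contains a small uniform summand, except on a rare event.

**Lemma 2 (Gaussian Splitting).** *Let $U_\epsilon$ be the uniform distribution on $[-\epsilon,\epsilon]$. There are probability distributions $\lambda,\nu$ and a number $0\le\eta\le2e^{-\pi^2/(2\epsilon^2)}$ such that*

$$\mathcal N(0,1)=(1-\eta)\,\lambda*U_\epsilon+\eta\,\nu.$$

*Proof.* Let $\varphi$ be the standard normal density and $b:=e^{-\pi^2/(2\epsilon^2)}$. Poisson summation and Jacobi's triple product give

$$\vartheta[t]:=2\epsilon\sum_{j\in\mathbb Z}\varphi[t+2j\epsilon]=\sum_{m\in\mathbb Z}b^{m^2}\cos\frac{\pi mt}\epsilon=\prod_{m\ge1}(1-b^{2m})\Bigl(1+2b^{2m-1}\cos\frac{\pi t}\epsilon+b^{4m-2}\Bigr).$$

The product shows that $\vartheta$ is positive and minimal at $t=\epsilon$. The series shows that $1-2b\le\vartheta[\epsilon]\le1$.

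The function $G[t]:=2\epsilon\sum_{j\ge0}\varphi[t-(2j+1)\epsilon]$ increases continuously on $(-\infty,0]$ from $0$ to $\vartheta[\epsilon]/2$. Let $\lambda_0$ be the symmetric measure whose distribution function is $G$ on this half-line. Its total mass is $\vartheta[\epsilon]$.

For $|t|\ge\epsilon$, telescoping shows that the interval $[t-\epsilon,t+\epsilon]$ has $\lambda_0$-mass $2\epsilon\varphi[t]$. For $|t|<\epsilon$, its mass is

$$\vartheta[\epsilon]-G[t-\epsilon]-G[-t-\epsilon]=\vartheta[\epsilon]-\vartheta[t]+2\epsilon\varphi[t]\le2\epsilon\varphi[t].$$

Thus, the density of $\lambda_0*U_\epsilon$ is at most $\varphi$. Take $\lambda:=\lambda_0/\vartheta[\epsilon]$ and $\eta:=1-\vartheta[\epsilon]$, and let $\nu$ be the normalized remainder. ∎

### D. Proof of Theorem 1

*Upper bound.* Split the samples into at most $2n/k$ blocks of size at most $k$. Within a block $I$, the noise is independent. Using 1. symmetrization and $\mathcal G_1=-\mathcal G_1$, 2. the positive homogeneity of the networks, and 3. inequality (5) and $Eu_i^2\le1$, we find

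$$E\sup_{g\in\mathcal G_1}\Bigl|\sum_{i\in I}u_ig[x_i]\Bigr|\le2E\sup_{g\in\mathcal G_1}\sum_{i\in I}\varepsilon_i|u_i|g[x_i]=2E\sup_{g\in\mathcal G_1}\sum_{i\in I}\varepsilon_ig\bigl[|u_i|x_i\bigr]\le4\sqrt{Lk}.$$

Summing over the blocks gives the claim.

*Lower bound.* Take $(w,\theta)$ from Lemma 1 and set $u_i:=\Phi^{-1}[T[\theta_i]]$, where $\Phi$ is the standard normal distribution function. This noise is $k$-wise Gaussian, and

$$E\,u_iT[\theta_i]=E\,u_i\Phi[u_i]=\frac1{2\sqrt\pi}>\frac14.$$

Pairwise independence suffices for Chebyshev's inequality. Hence, with probability at least $1-C/n$, we have (7) and

$$\sum_iu_iT[\theta_i]\ge n/4,\qquad\|u\|_2^2\le2n.$$

Choose $R=\lceil C\tau\rceil$ with $C$ so large that, by the last bound in (7), at most $n/128$ indices satisfy $|w^\top z_i|>R$. The Cauchy–Schwarz inequality then gives

$$\sum_iu_iT_R[w^\top z_i]\ge\frac n4-\sqrt{2n\cdot\frac n{128}}=\frac n8.$$

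By (8), one of the functions $\phi=\pm\sigma[w^\top z-j/2]$ with $|j|\le2R$ satisfies $\langle u,\phi\rangle\ge n/(32(4R+1))$. In view of (4) and (7),

$$\langle u,\phi\rangle\ge\frac{cn}\tau,\qquad\|\phi\|_2^2\le Cn\tau^2,\qquad\phi\in\mathcal G_{C\tau\sqrt s}\tag{9}$$

for every architecture. Therefore, $r^*\ge cn/(\tau^2\sqrt s)$. ∎

### E. Proof of Theorem 2

We build two groups of samples. Small tuning parameters fit the noise in the first group, and large ones erase the signal in the second.

*Construction.* Split the indices into $I$ and $J$ with $|I|=n':=\lfloor n/2\rfloor$. Set $k':=\min\{k,n'\}$ and $\tau:=\sqrt{\log n'}$.

On $I$, use the inputs $(0,1,z_i)$, where the $(1,z_i)$ are $k'$-generic with $s\le Ck\log[en/k]$, and use the noise of Appendix D. On $J$, use the input $ae_1$, with $a\in(0,1]$ specified below, and fresh i.i.d. standard normal noise. The entire noise vector is $k$-wise Gaussian. The target equals $0$ on $I$ and $aB$ on $J$.

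With probability at least $1-C/n$, there is a function $\phi$ that satisfies (9) and vanishes on $J$, and

$$\sum_{i\in I}u_i^2\le2n,\qquad\Bigl|\sum_{i\in J}u_i\Bigr|\le\tau\sqrt{2n}.$$

We work on this event.

Set $r_0:=c_1n/(\tau^2\sqrt s)$ with a small constant $c_1$. By (9), for $r\le r_0$ and $t\ge0$, the network $t\phi$ has a parameter with objective value at most

$$\|y\|_2^2-ctn/\tau+Ct^2n\tau^2.$$

Optimizing over $t$ shows that every solution $\widehat g:=g_{\widehat\Theta_r}$ satisfies

$$\|y\|_2^2-\|y-\widehat g\|_2^2\ge c_2n/\tau^4\qquad\text{if } r\le r_0.\tag{10}$$

Now define

$$\delta:=c_3\min\{Br_0/n,\ \tau^{-8}\},\qquad a:=\sqrt\delta/B,\qquad c_3:=\min\{c_2/16,\,1/4\}.$$

Since $s\le Cn$ and $B\ge1$, we have $\delta\ge2\tau^2/n$ for large $n$. Thus, $S:=\sum_{i\in J}y_i$ satisfies $|S|\le2n\sqrt\delta$. Write $v:=\widehat g[ae_1]$.

*Case $r\le r_0$.* The group $J$ contributes

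$$2vS-|J|v^2\le S^2/|J|\le8n\delta\le c_2n/(2\tau^4)$$

to the left-hand side of (10). Hence, $2\sum_{i\in I}u_i\widehat g[x_i]\ge c_2n/(2\tau^4)$. The Cauchy–Schwarz inequality yields $\sum_{i\in I}\widehat g[x_i]^2\ge cn/\tau^8$. Since the target vanishes on $I$, the error is at least $c/\tau^8$.

*Case $r>r_0$.* Let $\widehat B$ be the $\ell_1$-norm of the solution's outer layer. Let $\beta\in[0,1]$ be the norm of the first column of its first matrix: the $\ell_1$-norm for $\mathcal M_1$ and the Euclidean norm for $\mathcal M_{2,1}$. The row bound of Appendix A gives $|v|\le a\beta\widehat B$.

Set that column to zero, divide the first matrix by $1-\beta$, and multiply the outer layer by $1-\beta$. If $\beta=1$, take the zero parameter instead. The new parameter lies in $\mathcal M$, and its network equals $\widehat g$ on $I$ and $0$ on $J$. The objective changes by

$$2vS-|J|v^2-r\beta\widehat B\le\beta\widehat B\,(2a|S|-r).$$

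But $2a|S|\le4n\delta/B\le r_0<r$. Optimality forces $\beta\widehat B=0$ and, therefore, $v=0$. The error is then at least $(aB)^2|J|/n\ge\delta/2$.

The two cases and $s\le Ck\log n$ give the result. ∎

### F. Proof of Theorem 3

*Part 1.* We run least squares over nets and select the resolution in the manner of Lepski (1990). Set $Q:=B\sqrt{nL}$, and let $q$ range over the powers of two in $[1,Q]$.

Theorem 1 with $k=n$ bounds the Gaussian width of $\mathcal G_B\subset\mathbb R^n$ by $8Q$. Sudakov's inequality (Vershynin, 2018, Section 7.4) then bounds the logarithm of the covering number at radius $\rho$ by $CQ^2/\rho^2$. Hence, $\mathcal G_B$ has a net $\mathcal A_q$ with at most $e^q$ points and radius $\rho_q:=C_1Q/\sqrt q$, where $C_1$ is a large constant.

Set $\widehat g_1:=0$. For $q\ge2$, let $\widehat g_q$ be a point of $\mathcal A_q$ closest to $y$. Let $\mathcal K_q$ be the closed ball with center $\widehat g_q$ and radius $5\rho_q$. Our estimator is $\widehat g:=\widehat g_{\widehat q}$, where $\widehat q$ is the largest $q$ with $\bigcap_{q'\le q}\mathcal K_{q'}\ne\emptyset$. By the triangle inequality,

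$$g_*\in\bigcap_{q'\le q}\mathcal K_{q'}\quad\Longrightarrow\quad\|\widehat g-g_*\|_2\le15\rho_q.\tag{11}$$

We always have $g_*\in\mathcal K_1$, because $\|g_*\|_2\le B\sqrt n$. For $2\le q\le k$, let $g_q\in\mathcal A_q$ be closest to $g_*$, and define

$$V_q:=\max_{g\in\mathcal A_q\setminus\{g_q\}}\frac{|\langle u,g-g_q\rangle|}{\|g-g_q\|_2},$$

with $V_q:=0$ if the net is a single point. The definition of $\widehat g_q$ implies $\|\widehat g_q-g_q\|_2^2\le2\langle y-g_q,\widehat g_q-g_q\rangle$. It follows that $\|\widehat g_q-g_*\|_2\le3\rho_q+2V_q$. Markov's inequality and (6) give, for $C_1$ large enough,

$$P\{g_*\notin\mathcal K_q\}\le P\{V_q>\rho_q\}\le\bigl(Ce\sqrt q/\rho_q\bigr)^q\le(q/Q)^2.$$

Let $\bar q$ be the largest power of two not exceeding $\min\{k,Q\}$. We apply (11) at $q/2$ if $q\le\bar q$ is the first index with $g_*\notin\mathcal K_q$, and at $\bar q$ if there is no such index. This yields

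$$E\|\widehat g-g_*\|_2^2\le C\rho_{\bar q}^2+C\sum_{q\le\bar q}\rho_q^2\frac{q^2}{Q^2}\le C\Bigl(\frac{Q^2}k+Q\Bigr).$$

Division by $n$ proves the claim.

*Part 2.* We hide a second network in the noise, so that the data do not reveal which of the two is the signal.

Set $\tau:=\sqrt{\log n}$ and $R:=\lceil2\tau^2\rceil$. Then $4R+1\le p^1$ and $R\le3\tau\sqrt s$. If $\|w\|_1\le3\tau\sqrt s$, displays (4) and (8) show that $T_R[w^\top z]\in\mathcal G_{C_2\tau^5\sqrt s}$ for a constant $C_2$. Define

$$\epsilon:=\min\Bigl\{\frac B{2C_2\tau^5\sqrt s},\frac1\tau\Bigr\},\qquad g_w:=2\epsilon\,T_R[w^\top z]\,\mathbb 1\{\|w\|_1\le3\tau\sqrt s\}\in\mathcal G_B.$$

Let $(w,\theta)$ and $(w',\theta')$ be independent copies of the pair in Lemma 1. Take $\lambda,\nu,\eta$ from Lemma 2, and note that $\eta\le2n^{-4}$. Draw $\zeta_1,\dots,\zeta_n$ from $\lambda$, independently of each other and of both pairs. Independently for each $i$, set

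$$u_i:=\zeta_i+2\epsilon T[\theta_i']-\epsilon$$

with probability $1-\eta$, and draw $u_i$ from $\nu$ otherwise. By the two lemmas, this noise is $k$-wise Gaussian. It is also independent of $w$.

Use the random target $g_*=g_w$. With probability at least $1-C/n$, the data $y=g_w+u$ coincide with

$$\widetilde y:=g_w+g_{w'}+\zeta-\epsilon\mathbf 1,$$

which is symmetric in $w$ and $w'$.

The variables $(T[\theta_i]-T[\theta_i'])^2$ are bounded, pairwise independent, and have mean $1/6$. Chebyshev's inequality and (7) give $\|g_w-g_{w'}\|_2^2\ge4\epsilon^2n/9$ with probability at least $1-C/n$. On that event, at least one of

$$\|\widehat g[\widetilde y]-g_w\|_2^2\ge\epsilon^2n/9,\qquad\|\widehat g[\widetilde y]-g_{w'}\|_2^2\ge\epsilon^2n/9$$

holds. By symmetry, the two inequalities have the same probability. Replacing $\widetilde y$ by $y$ gives $P\{\operatorname{err}[\widehat g]\ge\epsilon^2/9\}\ge1/2-C/n$ on average over $w$, which proves the claim.

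*Part 3.* Choose a power of two $M\in(B\sqrt n/2,B\sqrt n]$. Use inputs $(1,z_i)$, where the $z_i$ run $\lfloor n/M\rfloor$ times through the rows of an $M\times M$ Hadamard matrix and are zero afterward. The $M$ columns are orthogonal and have a common squared norm in $[n/2,n]$.

For $\omega\in\{\pm1\}^M$, the function $B\sigma[1/2+\omega^\top z/(2M)]$ lies in $\mathcal G_B$ and is affine on the inputs. Subtracting $B/2$ and projecting onto the normalized columns leaves the sufficient statistics $\alpha\omega_j+\mathcal N(0,1)$, $j\le M$, with a common $\alpha\in[1/\sqrt8,1]$. For uniform $\omega$, these are independent problems, each with Bayes risk at least $c$. The expected error is thus at least $cM/n\ge cB/\sqrt n$. ∎

### G. Proof of Theorem 4

In this proof, constants may depend on $s$.

*Upper bound.* Restrict a network in $\mathcal G_1$ to a line parallel to a coordinate axis. By the row bound, every node computes a continuous, piecewise linear function $f$ with slopes in $[-1,1]$. Let $V^+[f]$ and $V^-[f]$ be the total sizes of the upward and downward jumps of the slope. Then $|V^+[f]-V^-[f]|\le2$, and $V:=\max\{V^+,V^-\}$ is a seminorm.

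The slope of $\sigma[f]$ can jump downward only where $f>0$. Hence, $V^-[\sigma[f]]\le V^-[f]$, and so $V[\sigma[f]]\le V[f]+2$. By induction over the layers, the slope of the network has total variation at most $4l$.

Split $\{1/N,\dots,1\}$ into $K\le N$ intervals of at most $2N/K$ points. On an interval where the slope has variation $v$, the network is within $2v/K$ of an affine function. Let $P_j$ be the orthogonal projection that fits affine functions on these intervals along the $j$th coordinate. Since the variations on each line sum to at most $4l$,

$$\|g_*-P_jg_*\|_2^2/n\le128\,l^2/K^3.$$

The $P_j$ commute, so that $P:=P_1\cdots P_s$ is an orthogonal projection of rank at most $(2K)^s$. Telescoping gives $\|g_*-Pg_*\|_2\le\sum_j\|g_*-P_jg_*\|_2$. As the noise is uncorrelated with variances at most one,

$$E\operatorname{err}[Py]\le128\,s^2l^2K^{-3}+(2K)^s/n.$$

Take $K:=\lceil n^{1/(s+3)}\rceil$.

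*Lower bound, step 1: a random network with short-range correlations.* Define

$$\psi[t]:=\sum_{j=0}^{s+2}(-1)^j\binom{s+2}j\sigma[t-j].$$

This is the $s$th difference of a hat function. It is nonzero, supported in $[0,s+2]$, and orthogonal to all polynomials of degree less than $s$. Its autocorrelation $A[t]:=\int\psi[v]\psi[v+t]\,dv$ is bounded, compactly supported, and orthogonal to the same polynomials.

Draw $w\in\mathbb R^s$ from an infinitely differentiable, rotation-invariant density supported in the unit ball. Independently, draw $b$ uniformly from $[-\Lambda,\Lambda]$ with $\Lambda:=2s+2$. With $\delta:=n^{-1/(s+3)}$ and a small constant $\alpha>0$, define the ridge wavelet

$$f[z]:=\alpha\delta\,\psi\bigl[(w^\top z-b)/\delta\bigr].$$

For every grid point $z$, the range of $b$ contains all values with $f[z]\neq0$. Integrating over $b$ gives $Ef[z_i]=0$ and

$$\Sigma_{ij}:=Ef[z_i]f[z_j]=\frac{\alpha^2\delta^3}{2\Lambda}\,E\,A\bigl[w_1\|z_i-z_j\|_2/\delta\bigr].$$

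Let $\chi$ be the density of $w_1$, which is smooth and compactly supported. For $\rho>0$, we have $EA[\rho w_1]=\rho^{-1}\int A[t]\chi[t/\rho]\,dt$. Subtracting the Taylor polynomial of $\chi$ of degree $s-1$ bounds this by $C\rho^{-s-1}$ in absolute value. Since $A$ is bounded, $|EA[\rho w_1]|\le C(1+\rho)^{-s-1}$. Summing over the grid and using $N\delta\ge1$, we obtain

$$\Sigma_{ii}=c\alpha^2\delta^3,\qquad\sum_j|\Sigma_{ij}|\le C\alpha^2\delta^3(N\delta)^s=C\alpha^2.$$

Set $\beta:=\alpha\|\psi\|_\infty$. The function $\beta+f$ is nonnegative. By homogeneity, it is a combination of the constant neuron and the $s+3$ neurons $\sigma[w^\top z-b-j\delta]$, with coefficients at most $C\alpha$ in absolute value. In view of (4), we can fix $\alpha$ so small that

$$\beta+f\in\mathcal G_1,\qquad|f|\le\frac14,\qquad\max_i\sum_j|\Sigma_{ij}|\le\frac1{32}.$$

*Step 2: signs with the opposite correlations.* For each $\mu\in[-1/2,1/2]^n$, we construct a distribution $P_\mu$ on $\{\pm1\}^n$ with mean $\mu$ and off-diagonal covariances $-\Sigma_{ij}$.

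Mark each pair $\{i,j\}$ independently with probability $8|\Sigma_{ij}|$. Keep the marked pairs that share no index with another marked pair. By the union bound, $\{i,j\}$ is kept with probability $\pi_{ij}\ge4|\Sigma_{ij}|$.

Given this matching, draw the kept pairs and the remaining coordinates independently. A remaining coordinate has mean $\mu_i$. A kept pair takes the value $(\omega_i,\omega_j)$ with probability

$$\frac14\Bigl((1+\mu_i\omega_i)(1+\mu_j\omega_j)-\frac{\Sigma_{ij}}{\pi_{ij}}\,\omega_i\omega_j\Bigr)\ge0.$$

The mean is $\mu$ for every matching. The conditional covariance of a pair is $-\Sigma_{ij}/\pi_{ij}$ if it is kept and zero otherwise. The covariances are therefore as desired.

*Step 3: exchanging signal and noise.* Let $f'$ be an independent copy of $f$. Draw $\omega\sim P_{f+f'}$, and set $y:=\beta\mathbf 1+\omega$ and $g_*:=\beta+f$.

Conditionally on $f$, the noise $u=\omega-f$ is centered. By the law of total covariance, its off-diagonal covariances are $-\Sigma_{ij}+\Sigma_{ij}=0$. Each $u_i$ takes two values at distance $2$. Uncorrelated two-valued variables are independent, and Hoeffding's lemma gives the subgaussian bound. For every $f$, the conditional noise distribution thus belongs to $\mathcal U_2$. As usual for binary outputs, it depends on the target.

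The distribution of $(f,f',y)$ is invariant under exchanging $f$ and $f'$. Every estimator therefore satisfies

$$E\operatorname{err}[\widehat g]=\frac{E\|\widehat g-\beta-f\|_2^2+E\|\widehat g-\beta-f'\|_2^2}{2n}\ge\frac{E\|f-f'\|_2^2}{4n}=\frac{\operatorname{trace}\Sigma}{2n}\ge c\,n^{-\frac3{s+3}}.\qquad∎$$

### H. Proofs of Proposition 1 and Corollary 1

*Proposition 1.* Part 1 is (6) applied to the $d$ columns of the design.

For Part 2, write $\tanh t=\sum_{j\ge1}b_jt^j$. The radius of convergence is $\pi/2$, so that $|b_j|\le C(2/3)^j$. For $\|w\|_1\le1$, the function $(w^\top x)^j$ lies in the absolutely convex hull of at most $d^j$ monomials, each bounded by one. We apply (6) with exponent $jq$ for $j\le2\log n$ and the bound $E\|u\|_1\le n$ otherwise:

$$Er^*\le C\sum_{j\le2\log n}(2/3)^j\sqrt{njq}+Cn(2/3)^{2\log n}\le C\sqrt{nq}.$$

For Part 3, condition on $u$ and symmetrize over the inputs. The calculation in Appendix D gives

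$$E\sup_{g\in\mathcal G_1}\Bigl|\sum_iu_i\bigl(g[x_i]-Eg[x_1]\bigr)\Bigr|\le4\sqrt{nL}.$$

The centering costs at most $E|\sum_iu_i|\le\sqrt n$, because $|g|\le1$. ∎

*Corollary 1.* For a fixed target, the error of an estimator of order $\kappa$ is a finite sum of integrable functions of at most $2\kappa$ noise variables each. Its expectation is therefore the same under i.i.d. standard normal noise and under any $2\kappa$-wise Gaussian noise. Part 2 of Theorem 3 with $k=2\kappa$ gives the result. ∎
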